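# How Small Can the Bias of Quantised Langevin Dynamics Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantised Langevin Stochastic Dynamics (QLSD) samples a federated posterior from one unbiased compressed gradient per round. Its stationary bias is polynomial in the step size $\gamma$ and grows with client heterogeneity. We determine how much of this bias a server without memory can remove when the clients are left unchanged. If the aggregated message lies in a symmetric convex body, the bias can be made exactly zero if and only if $\gamma\le\gamma_\star$, where $1/\gamma_\star$ is the largest sum of squared semi-axes of an inscribed ellipsoid. For strongly log-concave posteriors, we show that changing the law of the injected noise makes the bias exponentially small in $1/\gamma$ while keeping the Wasserstein contraction. We prove a lower bound with the same exponent, up to absolute constants, for all additive updates. This exponent has a transition, beyond which it no longer depends on heterogeneity.

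## 1 INTRODUCTION

In Bayesian federated learning, a server explores a posterior distribution using short messages from the clients that hold the data. Vono et al. (2022) introduced QLSD for this task. Active clients compress their stochastic gradients, the server aggregates them into an unbiased estimate $g_{k+1}$ of $\nabla U(\theta_k)$, and it sets
$$\theta_{k+1}=\theta_k-\gamma g_{k+1}+\sqrt{2\gamma}\,Z_{k+1},\qquad Z_{k+1}\sim \mathrm N(0,\mathrm I_d).\tag{1}$$
They bound the squared Wasserstein bias by $\mathrm O(\gamma)$. They use control variates or memory to remove heterogeneity from the constant, and suggest Metropolis–Hastings corrections against the remaining bias. We ask what is achievable with none of these devices.

For (1) itself, Paulin and Whalley (2026) obtain a squared bias of order $\gamma^2$ under a fourth moment condition. This order cannot be improved (Section 4). Other schemes modify the update, by correcting the noise covariance (Vollmer et al., 2016) or by drawing signs whose law depends on the gradient (Mauri and Zanella, 2024; Mensch et al., 2026). Hegazy et al. (2024) design compressors whose error is exactly Gaussian. All of these retain a discretisation bias.

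Better accuracy is known for samplers with more state. Piecewise deterministic processes carry a velocity and are exact under subsampling (Bierkens et al., 2019), and they have federated versions (Bierkens and Duncan, 2022). Chen et al. (2026) use inner rejection loops to reach accuracy $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ light-tailed stochastic gradients. Their lower bounds, and those of Chatterji et al. (2022), concern the number of queries. They do not constrain the stationary bias at a given step size.

**Table 1:** Samplers driven by unbiased gradient estimates.

| Method | Extra state | Stationary error |
|---|---|---|
| Vono et al. (2022), QLSD | none | $W_2^2=\mathrm O(\gamma)$ |
| Paulin and Whalley (2026) | none | $W_2^2=\mathrm O(\gamma^2)$ |
| Bierkens et al. (2019) | velocity | zero |
| Chen et al. (2026) | inner loops | high accuracy |
| This work, bounded messages | none | zero, with sharp step-size threshold |
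| This work, strongly convex $U$ | none | $\mathrm e^{-\Theta(1/\gamma)}$, with matching lower bound |

**Contributions** (1) For every symmetric convex set of messages, we compute the largest step size at which a Markov chain on $\theta$ can be exact. (2) Under strong convexity, we give a server update with exponentially small bias and a non-asymptotic guarantee. (3) We prove that its exponent is optimal among additive updates. (4) We show that a position-dependent step removes the bias entirely, even for unbounded messages.

Our constructions adapt known ideas. In dimension one, the exact rule is a Zig-Zag process with subsampling, observed at the times of a Poisson clock. The switching rates are chosen so that the velocity is forgotten at each of these times. Sign probabilities that are linear in the gradient appear in Mensch et al. (2026), and variable speeds in Vasdekis and Roberts (2023). To our knowledge, the threshold and the two-sided bias estimates are new.

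**Notations and Conventions** Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $(e_j)$ for the canonical basis and $W_2$ for the Wasserstein distance of order two. The uniform law on the sphere of radius $\sqrt d$ is $\nu$, so that $\int vv^\top\nu(\mathrm dv)=\mathrm I_d$. For a finite signed measure $\mu$, we write $\mu(f)=\int f\,\mathrm d\mu$, $\|\mu\|=|\mu|(\mathbb R^d)$ and $\hat\mu(\xi)=\int \mathrm e^{\mathrm i\langle\xi,z\rangle}\mu(\mathrm dz)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 SERVER RULES FOR QUANTISED GRADIENTS

**Problem Statement** The target is a probability measure $\pi\propto\mathrm e^{-U}$, where $U=\sum_iU_i$ is continuously differentiable. We summarise the clients by an *oracle*: a Markov kernel $\theta\mapsto O_\theta$ with mean $\nabla U(\theta)$, giving the law of the aggregated message $g$. It accounts for minibatching, compression and partial participation. For the latter we use weights $1/p_i$, as in the supplement of Vono et al. (2022).

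A *rule* is a Markov kernel $K_{\theta,g}$ of increments with finite first moments. It defines the chain
$$g_{k+1}\sim O_{\theta_k},\qquad \theta_{k+1}-\theta_k\sim K_{\theta_k,g_{k+1}},$$
whose transition kernel we denote by $Q$. The rule is *additive* if $K_{\theta,g}=K_g$ does not depend on $\theta$. It *has step size* $\gamma>0$ if, for all $\theta$ and all possible messages $g$,
$$\int\langle g,z\rangle K_{\theta,g}(\mathrm dz)\le-\gamma|g|^2.\tag{2}$$
Recursion (1) is an additive rule with step size $\gamma$. It remains one if $Z_{k+1}$ is replaced by any centred noise whose law depends on $g_{k+1}$.

**Proposed Methodology** Two mechanisms bias (1). Its transition law is nonlinear in $g$, so compression noise does not average out. It also discretises a diffusion. To deal with the first, we let the message act through a random sign whose probability is linear in $g$. To deal with the second, we use an exponentially distributed step length.

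Linearity must stop before a probability becomes negative. Let $\tau(t)$ be the projection of $t$ on $[-1/2,1/2]$, and set
$$\rho(t)=t-\tau(t),\qquad r(a)=\int v\,\rho(\langle a,v\rangle)\,\nu(\mathrm dv).$$
The vector $r(a)$ is a multiple of $a$, given by a one-dimensional integral. It vanishes when $|a|\le1/(2\sqrt d)$.

> **Algorithm 1** (one round at the server)
>
> 1. Receive $g\sim O_{\theta_k}$ and set $a=\sqrt\gamma\,g$.
> 2. Draw $V\sim\nu$ and $T\sim\mathrm{Exp}(1)$ independently.
> 3. Draw $\varsigma\in\{-1,1\}$ with mean $\tau(\langle a,V\rangle)$.
> 4. Broadcast $\theta_{k+1}=\theta_k-\sqrt\gamma\,T\,[\varsigma V+r(a)]$.

Given $g$, the vector $\varsigma V$ has density $1+\tau(\langle a,\cdot\rangle)$ with respect to $\nu$, and mean $a-r(a)$. The increment therefore has mean $-\gamma g$, as in (1). Only the law of the centred noise has changed.

## 3 THEORETICAL ANALYSIS

All proofs are in the Supplementary Material.

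**Exact Invariance for Bounded Messages** Let $\mathsf M=-\mathsf M\subset\mathbb R^d$ be convex and compact with non-empty interior, for instance the convex hull of a codebook. A rule is *exact on* $\mathsf M$ if $\pi Q=\pi$ for every $U$ and every oracle for $U$ with values in $\mathsf M$. No convexity of $U$ is assumed. Define
$$1/\gamma_\star(\mathsf M)=\max\{\operatorname{tr}P:\ P\succeq0,\ P^{1/2}\mathbb B\subset\mathsf M\}.$$

**Theorem 1.** *There is a rule with step size $\gamma$ that is exact on $\mathsf M$ if and only if $\gamma\le\gamma_\star(\mathsf M)$. When there is one, it can be taken additive.*

Table 2 gives three cases. For sign messages and one-coordinate messages, exactness is possible up to the inverse squared norm of a message. If only a Euclidean bound is known, a factor $d$ is lost.

**Table 2:** Largest step size compatible with zero bias.

| Messages | $\mathsf M$ | Largest squared norm | $1/\gamma_\star$ |
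|---|---|---|---|
| $\{\pm Ge_j\}$ | cross-polytope | $G^2$ | $G^2$ |
| $\{\pm G\}^d$ | cube | $dG^2$ | $dG^2$ |
| norm at most $G$ | ball | $G^2$ | $dG^2$ |

**Non-Asymptotic Analysis for Algorithm 1** Strongly convex potentials have unbounded gradients, so Theorem 1 does not cover them. We use the following assumptions.

**H1.** *$U$ is $m$-strongly convex with minimiser $\theta^\star$, and $\nabla U$ is $L$-Lipschitz.*

**H2.** *For every $\theta$, $|g|\le\sigma+L|\theta-\theta^\star|$ holds $O_\theta$-almost surely.*

The $s$-level quantiser used by Vono et al. (2022) multiplies norms by at most $1+\sqrt d/s$. Hence, after enlarging $L$, H2 holds for their minibatch oracles with partial participation whenever the summands have Lipschitz gradients. The constant $\sigma$ bounds the message at the mode, and so measures heterogeneity and minibatch noise. It is an almost sure bound and can be much larger than the corresponding standard deviation. Set
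$$S=\sigma^2+dL^2/m.$$

**Theorem 2.** *Assume H1 and H2, and let $\gamma\le c/S$. For every $\mu$ with finite second moment and every $k\ge0$, Algorithm 1 satisfies*
$$W_2^2(\mu Q^k,\pi)\le(1-\gamma m)^kW_2^2(\mu,\pi)+\frac Cm\left[\gamma\sigma^2\mathrm e^{-c/(\gamma\sigma^2)}\mathbf 1_{\{36\gamma d\sigma^2>1\}}+\frac{d^3L^4}{m^4}\mathrm e^{-cm/(\gamma dL^2)}\right].$$

The usual noise term $\gamma\sigma^2/m$ is multiplied by $\mathrm e^{-c/(\gamma\sigma^2)}$, and it vanishes once $\gamma\le1/(36d\sigma^2)$. The server needs neither $\theta^\star$ nor any memory.

From any $\mu$ with $W_2^2(\mu,\pi)\le d/m$, the accuracy $\sqrt m\,W_2\le\varepsilon\le 1/2$ is reached in $\mathrm O((S/m)\log^2(S/(m\varepsilon)))$ rounds. The cited bounds for (1) scale as $\varepsilon^{-2}$ and $\varepsilon^{-1}$. The method of Chen et al. (2026) has a better dependence on $d$, and we claim no improvement in query complexity over it.

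**A Matching Lower Bound** For fixed $(d,m,L,\sigma)$, define the minimax bias
$$\mathfrak B(\gamma)=\inf_K\ \sup_{(U,O)}\ \limsup_{k\to\infty}\ mW_2^2(\delta_{\theta^\star}Q^k,\pi).$$
The infimum is over additive rules with step size $\gamma$, and the supremum is over pairs satisfying H1 and H2.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds. Let $\sigma^2\ge m$, $L\ge8m$ and $\gamma\le c/S$, and set*
$$I(\gamma)=\begin{cases}1/(\gamma S)&\text{if }\gamma\ge C_0/(dS),\\ m/(\gamma dL^2)&\text{if }\gamma\le1/(36dS).\end{cases}$$
*In both ranges,*
$$(S/m)^{-C}\,\mathrm e^{-CI(\gamma)}\ \le\ \mathfrak B(\gamma)\ \le\ C(S/m)^3\,\mathrm e^{-cI(\gamma)}.$$

Thus $\log(1/\mathfrak B(\gamma))$ is of order $I(\gamma)$ as soon as $I(\gamma)\ge C\log(S/m)$. The two ranges are separated by a constant factor in $\gamma$. Across this window the exponent is multiplied by a factor of order $1+m\sigma^2/(dL^2)$, and $\sigma$ drops out of it.

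The lower bound holds for the single target $\mathrm N(0,\mathrm I_d/m)$ and for any initial law. It uses (2) only for $|g|=\sqrt m$, so it also covers rules that clip or tame large gradients.

**Exact Invariance for Unbounded Messages** By Theorem 3, additive rules retain some bias under H1 and H2. It disappears if the chain slows down in the tails. Let
$$h(\theta)=\left[8d\left(\sigma^2+L+L^2|\theta-\theta^\star|^2\right)\right]^{-1/2}.$$

**Proposition 4.** *Assume H2. Given $g\sim O_{\theta_k}$, draw $V$ and $T$ as in Algorithm 1, and a sign $\varsigma$ with mean $\langle h(\theta_k)g-\nabla h(\theta_k),V\rangle$. Let $\theta_{k+1}=x_T$, where $\dot x_t=-h(x_t)\varsigma V$ and $x_0=\theta_k$. Then $\pi$ is invariant, and the law of $\theta_k$ converges to $\pi$ in total variation from every starting point.*

Here $\theta^\star$ may be any reference point for which H2 holds. Each step takes one message and the solution of one scalar equation. Thus the bias of QLSD can be removed without a Metropolis–Hastings step and without evaluating $U$.

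## 4 A TWO-CLIENT GAUSSIAN EXAMPLE

The oracles behind Theorem 3 arise within the model of Vono et al. (2022), with the client-specific compressors allowed in their supplement. Take $m=1$, full participation, exact local gradients and
$$U_\pm(x)=|x|^2/4\pm\langle z,x\rangle,\qquad|z|=\sigma.$$
Then $\pi=\mathrm N(0,\mathrm I_d)$, and their heterogeneity constant is $\mathtt B^\star=2\sigma^2$.

Let $O$ satisfy H2. Each client can recover $x$ from its gradient $y_\pm=x/2\pm z$. The client whose sign is that of $\langle x,z\rangle$, with ties given to $+$, draws $g\sim O_x$ and adds $g-x$ to its gradient. The other sends its gradient unchanged. The sum of the two messages has law $O_x$.

The perturbed gradient has squared norm at least $\sigma^2+|x|^2/4$ before the perturbation, and $|g-x|\le\sigma+(L+1)|x|$. Both operators are therefore unbiased, with variance parameter $\omega=1+4(L+1)^2$. This is an absolute constant for $L=8$.

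For this target and any oracle, (1) gives $\mathbb E|\theta_{k+1}|^2\ge(1-\gamma)^2\mathbb E|\theta_k|^2+2\gamma d$. For $\gamma\le1$, its limiting second moment is thus at least $d/(1-\gamma/2)$, and its squared bias is at least $d\gamma^2/16$. No sharper analysis of QLSD could give Theorem 2.

## 5 CONCLUSION

The polynomial bias of QLSD comes from its server update. With the same messages, the optimal bias is exponentially small, and for bounded messages it is zero up to an explicit step size.

Our lower bounds concern servers that see only the aggregated message and keep no state besides $\theta$. They do not cover QLSD$^{++}$. They are worst-case over unbiased oracles, so a rule tailored to one known quantiser might do better. The constants in the exponents of Theorem 3 do not match, and we give no convergence rate in Proposition 4.

---

# Supplementary Material

## S1 PROOF OF THEOREM 1

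### S1.1 Supporting Lemmata

The first lemma underlies all three constructions.

**Lemma S1.** *Let $h>0$ be $C^1$, with $h$ and $\nabla h$ bounded and $h\nabla U\in \mathrm L^1(\pi)$. Fix $v\in\mathbb R^d$, and let $x_t$ solve $\dot x_t=-h(x_t)v$ with $x_0=x$. For $T\sim\mathrm{Exp}(1)$ and bounded continuous $f$,*
$$\int\mathbb E[f(x_T)]\,\big(1+\langle h\nabla U-\nabla h,v\rangle(x)\big)\,\pi(\mathrm dx)=\pi(f).$$

*Proof.* Let $F(x)=\mathbb Ef(x_T)$. Differentiating $F(x_u)=\mathrm e^u\int_u^\infty f(x_t)\mathrm e^{-t}\mathrm dt$ at $u=0$ gives $f=F+h\,\partial_vF$. Both $Fh\mathrm e^{-U}$ and its derivative along $v$ are integrable. Integrating by parts on lines parallel to $v$ gives $\pi(h\,\partial_vF)=\pi(F\langle h\nabla U-\nabla h,v\rangle)$. ∎

The second lemma turns a failure of linearity in $g$ into a pair of centred noises. For $\varrho>0$, let
$$\Sigma_g=\delta_g-\delta_0-\sum_{j}g_j\,\frac{\delta_{\varrho e_j}-\delta_{-\varrho e_j}}{2\varrho}.$$

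**Lemma S2.** *If a symmetric convex set contains $g$ and $\varrho\mathbb B$, it carries centred probability measures $\lambda,\lambda'$ with $\Sigma_g=\|\Sigma_g\|(\lambda-\lambda')$.*

*Proof.* We may assume $\Sigma_g\neq0$. It has zero mass and zero mean, so its positive and negative parts $\Sigma_g^\pm$ have the same mass and the same barycentre $b$. Take $\lambda,\lambda'=\Sigma_g^\pm/\|\Sigma_g\|+\delta_{-b}/2$. ∎

### S1.2 Sufficiency

Let $\mathsf M^\circ=\{w:|\langle g,w\rangle|\le1\text{ for all }g\in\mathsf M\}$. The inclusion $P^{1/2}\mathbb B\subset\mathsf M$ is equivalent to $\max_{w\in\mathsf M^\circ}w^\top Pw\le1$. By homogeneity and the minimax theorem,
$$\gamma_\star=\min_{P\succeq0,\ \operatorname{tr}P=1}\ \max_{w\in\mathsf M^\circ}w^\top Pw=\max\big\{\lambda_{\min}(N):N\in\operatorname{conv}\{ww^\top:w\in\mathsf M^\circ\}\big\}.$$
There is thus a random $W\in\mathsf M^\circ$ with $\mathbb EWW^\top\succeq\gamma_\star\mathrm I_d$.

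Given $g$, draw $W$, a sign $\varsigma$ with mean $\langle g,W\rangle$ and $T\sim\mathrm{Exp}(1)$, and move by $-T\varsigma W$. The mean increment is $-\mathbb E[WW^\top]g$, so (2) holds for every $\gamma\le\gamma_\star$. After averaging over $g\sim O_x$, the two signs have probabilities $(1\pm\langle\nabla U(x),W\rangle)/2$. Lemma S1 with $h=1$ and $v=\pm W$ gives $\pi Q=\pi$.

### S1.3 Necessity

Let $K$ be exact on $\mathsf M$ with step size $\gamma$, and fix $\varrho$ with $\varrho\mathbb B\subset\mathsf M$. Set
$$A_x=K_{x,0},\qquad B_{x,j}=\frac{K_{x,\varrho e_j}-K_{x,-\varrho e_j}}{2\varrho}.$$
For a vector field $F$, write $B_x[F]=\sum_jB_{x,j}(F_j)$.

*Step 1: the rule is affine.* Fix a potential with $|\nabla U|\le\varrho/2$, and centred laws $\lambda,\lambda'$ on $\mathsf M$. Compare the oracle $\frac12\delta_{2\nabla U(x)}+\frac12\lambda$ with the one that uses $\lambda'$ instead of $\lambda$ on a Borel set $\mathsf A$. Both preserve $\pi$, so for bounded continuous $f$,
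$$\int_{\mathsf A}\pi(\mathrm dx)\iint f(x+z)\,K_{x,g}(\mathrm dz)\,(\lambda-\lambda')(\mathrm dg)=0.$$
Let $\mathsf A$ vary, and let $f$ range over a countable determining family. We obtain $\int K_{x,g}(\lambda-\lambda')(\mathrm dg)=0$ for almost every $x$.

Let $\mathsf M_0\subset\mathsf M$ be countable, dense and symmetric, and contain the points $\pm\varrho e_j$. By Lemma S2, for almost every $x$,
$$K_{x,g}=A_x+\textstyle\sum_jg_jB_{x,j}\qquad\text{for all }g\in\mathsf M_0.$$
These measures are non-negative. Hence $B_x=w_xA_x$ for a function $w_x$ with values in $\mathsf M^\circ$, and in particular $|w_x|\le1/\varrho$.

*Step 2: a balance equation.* Let $u=\mathrm e^{-U}$ with $|\nabla U|\le\varrho/d$. Use the oracle that gives mass $(1\pm d\,\partial_jU/\varrho)/(2d)$ to $\pm\varrho e_j$. For $F(x,y)=u(x)f(y)$, invariance reads
$$\int\Big\{A_x\big(F(x,x+\cdot)\big)-F(x,x)-B_x\big[\nabla_1F(x,x+\cdot)\big]\Big\}\,\mathrm dx=0,\tag{S1}$$
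where $\nabla_1$ acts on the first argument.

This identity is linear in $u$. If $u_0>0$ is integrable and $|\nabla\log u_0|\le\varrho/(2d)$, then $u_0+t\varphi$ is admissible for every $\varphi\in C_c^\infty$ and small $t$. So (S1) holds for $F=\varphi\otimes f$, and by $C^1$ approximation for all $F\in C_c^\infty(\mathbb R^{2d})$. A cut-off and dominated convergence extend it to smooth $F$ such that $|F|+|\nabla_1F|$ is bounded by an integrable function of $x$.

*Step 3: increments are short.* Let $P^{1/2}\mathbb B\subset\mathsf M$ and $0<\kappa<\varrho$. Let $u$ be the probability density proportional to $\exp(-\kappa\sqrt{1+|x|^2})$, so that $|\nabla u|\le\kappa u$. For $t,N>0$, set
$$f(z)=N\tanh\big(\sqrt{t+z^\top Pz}\,/N\big).$$
Its gradient lies in $P^{1/2}\mathbb B$, so $|\langle w_x,\nabla f\rangle|\le1$. Applying (S1) to $F(x,y)=u(x)f(y-x)$ gives
$$\int u\,A_x(f)\,\mathrm dx-f(0)=\int B_x\big[f\,\nabla u(x)-u(x)\nabla f\big]\,\mathrm dx\le\frac\kappa\varrho\int u\,A_x(f)\,\mathrm dx+1.$$
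Letting $N\to\infty$ and $t\to0$, we get
$$\int u(x)\,A_x(|P^{1/2}z|)\,\mathrm dx\le(1-\kappa/\varrho)^{-1}.\tag{S2}$$

*Step 4: conclusion.* Let $D_x=\int z\,w_x(z)^\top A_x(\mathrm dz)$. Adding (2) for $g$ and $-g$ gives $g^\top D_xg\le-\gamma|g|^2$ on $\mathsf M_0$, and hence on $\mathbb R^d$. Since $|P^{1/2}w_x|\le1$, for almost every $x$,
$$\gamma\operatorname{tr}P\le-\operatorname{tr}(PD_x)\le A_x(|P^{1/2}z|).$$
Integrate against $u$, apply (S2) and let $\kappa\to0$. This gives $\gamma\operatorname{tr}P\le1$, that is, $\gamma\le\gamma_\star$. ∎

## S2 PROOF OF THEOREM 2

Translate so that $\theta^\star=0$. Write $h=\sqrt\gamma$ and $J=m/(\gamma dL^2)$. The condition $\gamma\le c/S$ makes $J$ larger than any prescribed absolute constant, and gives $\gamma m\le1$. Let $Q_0$ be the kernel of Algorithm 1 with the exact oracle $\delta_{\nabla U(x)}$.

### S2.1 Supporting Lemmata

We measure the effect of clipping by $\Phi(u)=\int\rho(uv_1)^2\,\nu(\mathrm dv)$, for $u\ge0$. This function is non-decreasing, and
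$$\Phi(u)\le u^2,\qquad\Phi(u)\le4u^2\mathrm e^{-1/(8u^2)}\mathbf 1_{\{4du^2>1\}},\qquad|r(a)|^2\le\Phi(|a|).\tag{S3}$$
For the second bound, use $|v_1|\le\sqrt d$ and integrate the tail estimate $\nu(|v_1|>t)\le2\mathrm e^{-t^2/2}$. The third is Bessel's inequality.

**Lemma S3.** *If $p,q$ are probability densities with respect to $\nu$ with values in $[1/2,3/2]$, then $W_2^2(p\nu,q\nu)\le24\,\nu((p-q)^2)$.*

*Proof.* We use three results from Bakry et al. (2014). The sphere satisfies $\operatorname{Ent}_\nu(f^2)\le\frac{2d}{d-1}\nu(|\nabla f|^2)$, with a constant at most $4$. By the Holley–Stroock lemma, $q\nu$ satisfies this inequality with constant $12$. The Otto–Villani theorem then gives $W_2^2(p\nu,q\nu)\le12\,\mathrm{KL}(p\nu\,|\,q\nu)$ for the geodesic distance, and hence for the Euclidean one. Finally, $\mathrm{KL}(p\nu\,|\,q\nu)\le\nu((p-q)^2/q)$. ∎

**Lemma S4.** *For all $x,y\in\mathbb R^d$,*
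$$W_2^2(\delta_xQ,\delta_yQ_0)\le(1-2\gamma m+C\gamma^2L^2)|x-y|^2+C\gamma\,[\Phi(3h\sigma)+\Phi(3hL|y|)].$$

*Proof.* Let $g\sim O_x$. The two steps can be written as $x-hTW_1$ and $y-hTW_2$, where
$$W_1=V_1+r(hg),\qquad W_2=V_2+r(h\nabla U(y)).$$
Here $V_1$ has density $p=1+\mathbb E\,\tau(h\langle g,\cdot\rangle)$ and $V_2$ has density $q=1+\tau(h\langle\nabla U(y),\cdot\rangle)$. Couple $V_1$ and $V_2$ optimally, draw $g$ from its conditional law given $V_1$, and use a common independent $T$.

Since $g$ is unbiased,
$$(p-q)(v)=h\langle\nabla U(x)-\nabla U(y),v\rangle-\mathbb E\,\rho(h\langle g,v\rangle)+\rho(h\langle\nabla U(y),v\rangle).$$
Lemma S3, Jensen's inequality and (S3) give
$$\mathbb E|W_1-W_2|^2\le C\big[\gamma L^2|x-y|^2+\mathbb E\,\Phi(h|g|)+\Phi(hL|y|)\big].$$
By H2, $|g|\le\sigma+L|y|+L|x-y|$, so
$$\Phi(h|g|)\le\Phi(3h\sigma)+\Phi(3hL|y|)+9\gamma L^2|x-y|^2.$$
We have $\mathbb E[W_1-W_2]=h(\nabla U(x)-\nabla U(y))$, $\mathbb ET=1$ and $\mathbb ET^2=2$. The cost of the coupling is therefore
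$$|x-y|^2-2\gamma\langle x-y,\nabla U(x)-\nabla U(y)\rangle+2\gamma\,\mathbb E|W_1-W_2|^2.$$
Strong convexity gives the claim. ∎

**Lemma S5.** *Let $Y\sim\pi$ and $\delta=\mathbb E\,\Phi(3hL|Y|)$. Then $\delta\le\min(1,C\mathrm e^{-cJ})$ and $W_2^2(\pi Q_0,\pi)\le C(d/m)\sqrt\delta$.*

*Proof.* Put $X=m|Y|^2/d$, so that $(3hL|Y|)^2=9X/J$. Strong log-concavity gives $\mathbb EX\le1$ and, by Gaussian concentration, $\mathbb P(X>t)\le\mathrm e^{-d(\sqrt t-1)^2/2}\le\mathrm e^{-dt/8}$ for $t\ge4$. In particular $\mathbb EX^2\le C$ and $\delta\le9/J\le1$.

By (S3), the integrand defining $\delta$ is at most $C\mathrm e^{-J/288}$ when $X\le4$, and is zero when $X\le J/(36d)$. The remaining event has probability at most $\mathrm e^{-J/288}$, and on it the integrand is at most $9X/J$. The Cauchy–Schwarz inequality gives the first claim.

Let $\pi'$ be the law obtained from $\pi$ by one step of $Q_0$ with the term $r$ omitted. By (S3), $W_2^2(\pi Q_0,\pi')\le2\gamma\delta$. By Lemma S1, $\pi-\pi'$ is the image under $(y,v,t)\mapsto y-htv$ of the signed measure
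$$\rho(h\langle\nabla U(y),v\rangle)\,\pi(\mathrm dy)\,\nu(\mathrm dv)\,\mathrm e^{-t}\mathrm dt.$$
Theorem 6.15 of Villani (2009) states that $W_2^2(\pi,\pi')\le2\int|z|^2\,|\pi-\pi'|(\mathrm dz)$. With $Y,V,T$ independent, the right side is at most
$$2\sqrt\delta\,\big(\mathbb E|Y-hTV|^4\big)^{1/2}\le C\sqrt\delta\,(d/m+\gamma d).$$
The triangle inequality and $\gamma\le1/m$ give the second claim. ∎

### S2.2 Proof of Theorem 2

Integrate Lemma S4 against an optimal coupling of $\mu$ and $\pi$. For $J$ large enough,
$$W_2^2(\mu Q,\pi Q_0)\le(1-\tfrac32\gamma m)\,W_2^2(\mu,\pi)+C\gamma\,[\Phi(3h\sigma)+\delta].$$
The triangle inequality, Young's inequality and Lemma S5 then give
$$\begin{aligned}W_2^2(\mu Q,\pi)&\le(1+\tfrac{\gamma m}2)\,W_2^2(\mu Q,\pi Q_0)+(1+\tfrac2{\gamma m})\,W_2^2(\pi Q_0,\pi)\\&\le(1-\gamma m)\,W_2^2(\mu,\pi)+C\gamma\,\Phi(3h\sigma)+\frac{Cd\sqrt\delta}{\gamma m^2}.\end{aligned}$$
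On iterating, the additive terms sum to at most $(C/m)[\Phi(3h\sigma)+d\sqrt\delta/(\gamma m)^2]$. Conclude with (S3), the identity $1/(\gamma m)=JdL^2/m^2$ and the bound $J^2\sqrt\delta\le C\mathrm e^{-cJ}$. ∎

## S3 PROOF OF THEOREM 3

The upper bound follows from Theorem 2, since $\sigma^2\le S$, $dL^2/m\le S$ and $d^3L^4/m^4\le(S/m)^3$.

For the lower bound, rescale $\theta$ by $\sqrt m$. We may then take $m=1$, $\sigma\ge1$, $L\ge8$ and $\pi=\mathrm N(0,\mathrm I_d)$. Fix an additive rule with step size $\gamma\le1$, and let
$$\varepsilon=\sup_O\ \limsup_{k\to\infty}\ W_2(\mu_k,\pi).$$
Here $\mu_k$ is the law of $\theta_k$, and $O$ ranges over the oracles satisfying H2.

**Proposition S6.** *There are absolute constants $C_1\ge2$ and $G_0$ with the following property. Let $G\ge\max(G_0,4\sqrt d)$, $R\ge0$ and an integer $2\le n\le d$ satisfy $G\le\sigma+LR$ and $\gamma G^2n\ge C_1$. Then*
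$$\varepsilon\ge p\,G^{-C}\mathrm e^{-Cn},\qquad\text{where }p=\pi(|x|\ge R+1).$$

We will show that a small bias forces the Fourier transform of $K_g$ to be nearly affine in $g$. We then test the positivity of $K_g$ on increments that are unusually well aligned with $g$.

### S3.1 Supporting Lemma

If $\psi(z)=\int\mathrm e^{\mathrm i\langle\xi,z\rangle}M(\mathrm d\xi)$ for a complex measure $M$, set
$$\|\psi\|_{\mathcal F}=\int(1+|\xi|)^{1/2}\,|M|(\mathrm d\xi).$$
This norm is submultiplicative, and $\|\psi(\sqrt t\,\cdot)\|_{\mathcal F}\le\max(1,t^{1/4})\|\psi\|_{\mathcal F}$.

**Lemma S7.** *Let $2\le n\le d$, $0<s\le1/d$ and $\phi(z)=\mathrm e^{-s^2|z|^2/2}$. For $|v|=\sqrt d$, define*
$$\psi_v(z)=\frac{\langle v,z\rangle_+^{2n+1}}{(n|z|^2+\langle v,z\rangle^2)^n}\,\phi(z),\qquad\psi_v(0)=0.$$
*Then $\|\psi_v\|_{\mathcal F}\le C^nd^2/s^2$. Moreover,*
$$\int\psi_v(z)\,\nu(\mathrm dv)=\alpha_0|z|\phi(z),\qquad\int v\,\psi_v(z)\,\nu(\mathrm dv)=\alpha_1z\,\phi(z),$$
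*for constants satisfying $\alpha_1\ge\mathrm e^{-Cn}$ and $\alpha_0\le C\alpha_1/\sqrt n$.*

*Proof.* For $j=\pm1$, let $F_j(y)=y_+^{2n+j}\mathrm e^{-y^2}/(n-1)!$ and $f_j(z)=F_j(\langle v,z\rangle)\,\mathrm e^{-n|z|^2}$. The identity $a^{-n}=\int_0^\infty t^{n-1}\mathrm e^{-ta}\mathrm dt/(n-1)!$ gives
$$\psi_v(z)=\phi(z)\int_1^\infty t^{-3/2}f_1(\sqrt t\,z)\,\mathrm dt+\langle v,z\rangle^2\phi(z)\int_0^1t^{-1/2}f_{-1}(\sqrt t\,z)\,\mathrm dt.\tag{S4}$$

As $n\ge2$, $F_j$ is $C^2$. On $y\ge0$, it and its first two derivatives are bounded by
$$Cn^2(1+y)^{2n+3}\mathrm e^{-y^2}/(n-1)!\le C^n\mathrm e^{-y^2/2}.$$
By the Cauchy–Schwarz inequality and Plancherel's identity, $\|F_j\|_{\mathcal F}\le C\|F_j\|_{H^2}\le C^n$. Hence $\|F_j(\langle v,\cdot\rangle)\|_{\mathcal F}\le C^nd^{1/4}$.

The Fourier transform of a Gaussian gives $\|\mathrm e^{-n|\cdot|^2}\|_{\mathcal F}\le2\sqrt d$, $\|\phi\|_{\mathcal F}\le C$ and $\|\langle v,\cdot\rangle^2\phi\|_{\mathcal F}\le Cd/s^2$. Thus $\|f_j\|_{\mathcal F}\le C^nd$. The norm bound follows from (S4), because $\int_1^\infty t^{-5/4}\mathrm dt$ and $\int_0^1t^{-1/2}\mathrm dt$ are finite.

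Next, let $H(y)=y_+^{2n+1}/(n+y^2)^n$, which is non-decreasing. By rotation invariance, the two averages have the stated form with $\alpha_0=\nu(H(v_1))$ and $\alpha_1=\nu(v_1H(v_1))$.

Write $v=\sqrt d\,Z/|Z|$ with $Z$ standard Gaussian. The event $\{Z_1\ge2\sqrt n,\ \sum_{j\ge2}Z_j^2\le2d\}$ has probability at least $\mathrm e^{-Cn}$. Since $n\le d$, it implies $v_1\ge\sqrt{n/2}$, and so $v_1H(v_1)\ge3^{-n}$. Therefore $\alpha_1\ge\mathrm e^{-Cn}$.

Finally, for $\beta\in(0,1)$,
$$\alpha_0\le H(\beta\sqrt n)+\frac{\alpha_1}{\beta\sqrt n}\le\sqrt n\,\beta^{2n}+\frac{\alpha_1}{\beta\sqrt n}.$$
Choose an absolute constant $\beta$ small enough that $n\beta^{2n}\le\alpha_1$. ∎

### S3.2 Proof of Proposition S6

Suppose that $\varepsilon<pG^{-C_2}\mathrm e^{-C_2n}$, where $C_2$ is a sufficiently large absolute constant. In particular $d\varepsilon\le p\le1$. The hypotheses also give $d\le G^2$ and $\gamma\ge G^{-4}$. Set
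$$A=K_0,\qquad B_j=\tfrac12(K_{e_j}-K_{-e_j}),\qquad s=\frac\gamma{64d},\qquad\Theta=-\sum_jB_j(z_j\phi),$$
with $\phi$ as in Lemma S7. We will bound $\Theta$ from both sides.

*Step 1: near-invariance.* Let $\zeta$ be uniform on $\mathbb B$. We only use oracles of the form
$$O_x=\tfrac12\mathrm{Law}(2x+\zeta)+\tfrac12\Lambda_x,$$
where $\Lambda_x$ is centred, is supported in $(\sigma+L|x|)\mathbb B$, and satisfies $\|\Lambda_x-\Lambda_y\|\le\ell|x-y|$. They are unbiased and satisfy H2. Two unit balls whose centres are at distance $t<2$ share a ball of radius $1-t/2$. It follows that $\|O_x-O_y\|\le(d+\ell)|x-y|$.

Fix $\xi\in\mathbb R^d$, and let
$$f(x)=\mathrm e^{\mathrm i\langle\xi,x\rangle}\Big(\int\hat K_g(\xi)\,O_x(\mathrm dg)-1\Big),\qquad\mathcal R_O(\xi)=\pi(f).$$
The function $f$ is $(2|\xi|+d+\ell)$-Lipschitz, and $\mu_k(f)=\hat\mu_{k+1}(\xi)-\hat\mu_k(\xi)$. Letting $k\to\infty$ gives
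$$|\mathcal R_O(\xi)|\le\varepsilon\,(4|\xi|+d+\ell).\tag{S5}$$

*Step 2: the rule is nearly affine.* Let $\lambda,\lambda'$ be centred laws on $G\mathbb B$, and let $q(x)=\min(1,(|x|-R)_+)$. Take
$$\Lambda_x=(1-q(x))\,\delta_0+q(x)\,[\chi(x)\lambda+(1-\chi(x))\lambda'],$$
where $\chi$ is one of
$$\chi_0=\tfrac12,\qquad\chi_1=\tfrac12(1+\cos\langle\xi,\cdot\rangle),\qquad\chi_2=\tfrac12(1+\sin\langle\xi,\cdot\rangle).$$
These choices are admissible because $G\le\sigma+LR$, and they have $\ell\le2+|\xi|$. Put $D(\xi)=\int\hat K_g(\xi)\,(\lambda-\lambda')(\mathrm dg)$. The three corresponding residuals satisfy
$$(\mathcal R_1-\mathcal R_0)-\mathrm i(\mathcal R_2-\mathcal R_0)=\tfrac14\,\pi(q)\,D(\xi).$$
Since $\pi(q)\ge p$, (S5) gives $|D(\xi)|\le Cd\varepsilon(1+|\xi|)/p$. Also $|D|\le2$, so $|D(\xi)|\le C(d\varepsilon/p)^{1/2}(1+|\xi|)^{1/2}$.

Apply Lemma S2 with $\varrho=1$, noting that $\|\Sigma_g\|\le2+\sqrt d\,G\le G^2$. For all $|g|\le G$ and all $\psi$ with finite norm,
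$$\Big|K_g(\psi)-A(\psi)-\sum_jg_jB_j(\psi)\Big|\le\eta\,\|\psi\|_{\mathcal F},\qquad\eta=CG^2(d\varepsilon/p)^{1/2}.\tag{S6}$$
By increasing $C_2$, we can make $\eta\le G^{-C'}\mathrm e^{-C'n}$ for any prescribed absolute constant $C'$.

*Step 3: $\Theta$ is large.* Take $\Lambda_x$ uniform on $\{\pm e_j\}$, and let $M_2$ be the average of $K_g(|z|^2)$ over these $2d$ points. Then
$$M_2/2\le\limsup_k\mathbb E|\theta_{k+1}-\theta_k|^2\le4(\sqrt d+1)^2\le16d.$$
Using (2) at $\pm e_j$ and the inequality $1-\phi(z)\le s|z|$, we get
$$\Theta\ge\gamma d-dsM_2\ge\gamma d/2.\tag{S7}$$

*Step 4: $\Theta$ controls the length of the increments.* Take $\Lambda_x=\delta_0$. If $|x|\le(G-1)/2$, then $O_x$ is supported in $G\mathbb B$, and (S6) gives
$$\Big|\int\hat K_g(\xi)\,O_x(\mathrm dg)-\hat A(\xi)-\sum_jx_j\hat B_j(\xi)\Big|\le\eta\,(1+|\xi|)^{1/2}.$$
The remaining points have $\pi$-measure at most $\mathrm e^{-G^2/128}$, and there the left side is at most $2+\sqrt d\,|x|$. Integrate against $\mathrm e^{\mathrm i\langle\xi,x\rangle}\pi(\mathrm dx)$ and use (S5):
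$$\Big|\hat A(\xi)-1+\mathrm i\sum_j\xi_j\hat B_j(\xi)\Big|\le C\big(\eta+G^2\mathrm e^{-G^2/256}\big)(1+|\xi|)\,\mathrm e^{|\xi|^2/2}.$$
Now average over $\xi\sim\mathrm N(0,s^2\mathrm I_d)$. We have $\mathbb E\,\mathrm e^{\mathrm i\langle\xi,z\rangle}=\phi(z)$, $\mathbb E[\mathrm i\xi_j\mathrm e^{\mathrm i\langle\xi,z\rangle}]=-s^2z_j\phi(z)$ and $\mathbb E[(1+|\xi|)\mathrm e^{|\xi|^2/2}]\le C$. Hence
$$|A(1-\phi)-s^2\Theta|\le C\big(\eta+G^2\mathrm e^{-G^2/256}\big).$$
By (S7), $s^2\Theta\ge cG^{-14}$. For $G_0$ and $C_2$ large, it follows that $A(1-\phi)\le2s^2\Theta$. Jensen's inequality and $y\mathrm e^{-y}\le1-\mathrm e^{-y}$ then give
$$A(|z|\phi)^2\le A(|z|^2\phi)\le2s^{-2}A(1-\phi)\le4\Theta.\tag{S8}$$

*Step 5: positivity.* Apply (S6) with $g=Gv/\sqrt d$ and $\psi=\psi_v$. Use $K_g(\psi_v)\ge0$ and average over $v\sim\nu$. By Lemma S7,
$$0\le\alpha_0A(|z|\phi)-\frac{G\alpha_1}{\sqrt d}\,\Theta+\frac{\eta\,C^nd^2}{s^2}.$$
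With (S8) and the bounds on $\alpha_0$ and $\alpha_1$, this becomes
$$\Theta\le\frac CG\sqrt{\frac{d\,\Theta}n}+\frac{\eta\,C^nd^{5/2}}{Gs^2}.$$
For $C_2$ large, the last term is at most $\gamma d/4\le\Theta/2$. Thus $\Theta\le C_3d/(G^2n)$, where $C_3$ depends only on the constants of Lemma S7. By (S7), $\gamma G^2n\le2C_3$. This is a contradiction once $C_1>2C_3$. ∎

### S3.3 Proof of the lower bound

Take $C_0\ge\max(5C_1,G_0^2)$ large enough.

*First range.* Here $C_0/(dS)\le\gamma\le1/S$, so $d\ge C_0$. Choose
$$G=\max(\sigma,L\sqrt d/2),\qquad R=\sqrt d/2,\qquad n=\lceil C_1/(\gamma G^2)\rceil.$$
Then $S/5\le G^2\le S$, $G\ge\max(G_0,4\sqrt d)$ and $G\le\sigma+LR$. Also $2\le n\le d$, $n\le CI(\gamma)$ and $p\ge1/2$. Proposition S6 gives $\varepsilon\ge S^{-C}\mathrm e^{-CI(\gamma)}$.

*Second range.* Here $I(\gamma)=1/(\gamma dL^2)\ge36S/L^2\ge36d$. Choose
$$G^2=C_0/(\gamma d)=C_0L^2I(\gamma),\qquad R=G/L,\qquad n=d.$$
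Then $36C_0S\le G^2\le C_0SI(\gamma)$ and $\gamma G^2n=C_0\ge C_1$. Also $p\ge\pi(x_1\ge R+1)\ge\mathrm e^{-CI(\gamma)}$. Proposition S6 again gives $\varepsilon\ge S^{-C}\mathrm e^{-CI(\gamma)}$.

Squaring and undoing the rescaling proves Theorem 3. ∎

## S4 PROOF OF PROPOSITION 4

Let $u=|\theta-\theta^\star|$. By H2 and the definition of $h$,
$$\sqrt d\,h(\theta)|g|\le\frac{\sigma+Lu}{\sqrt{8(\sigma^2+L+L^2u^2)}}\le\frac12,\qquad\sqrt d\,|\nabla h(\theta)|=\frac{L^2u}{\sqrt8\,(\sigma^2+L+L^2u^2)^{3/2}}\le\frac1{\sqrt8}.$$
The prescribed mean of $\varsigma$ thus lies in a compact subinterval of $(-1,1)$, and the rule is well defined.

After averaging over $g$, the direction $\varsigma V$ has density $1+\langle h\nabla U-\nabla h,\cdot\rangle$ with respect to $\nu$. The functions $h$, $\nabla h$ and $h\nabla U$ are bounded. Integrating Lemma S1 over $v\sim\nu$ gives $\pi Q=\pi$.

The direction has a positive density on the sphere. Given the direction, the distance travelled has a positive density on $(0,\infty)$, because $h$ is continuous, positive and bounded. So $Q(\theta,\cdot)$ is equivalent to Lebesgue measure for every $\theta$. A $\pi$-invariant, $\pi$-irreducible and aperiodic kernel with $Q(\theta,\cdot)\ll\pi$ for all $\theta$ converges to $\pi$ in total variation from every point (Tierney, 1994, Theorem 1 and Corollary 1). ∎
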